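# Distribution-Free Learning of Binary Perceptrons in Polynomial Time Takes Order $n\log n$ Bits in Every Representation, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

A perceptron with $n$ weights $\pm1$ is described by $n$ bits. It is shown that, unless NP = RP, no polynomial time algorithm learns such perceptrons under arbitrary input distributions with an output of only $(\frac14-\varepsilon)n\log_2 n$ bits, even if the accuracy required is barely above one half. The output may be encoded in any way and need not describe a perceptron. It need only yield predictions in polynomial time. Under the learning with errors assumption the constant $\frac14$ rises to $\frac12$, which is exactly what linear programming and rounding achieve.

## 1. INTRODUCTION

Let $\mathbb B=\{-1,1\}$. A binary perceptron is a function $f_{\mathbf w}(\mathbf u)=\operatorname{sgn}\langle\mathbf w,\mathbf u\rangle$ on $\mathbb B^n$, where $\mathbf w\in\mathbb B^n$ and $\operatorname{sgn}0=1$.

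A *learner* is a randomised algorithm that runs in time polynomial in $n$, receives independent examples $(\mathbf u,f_{\mathbf w}(\mathbf u))$, and outputs a binary string. A fixed polynomial time evaluator, possibly randomised, turns this string and an input into a predicted label. The learner has *advantage* $\gamma(n)$ if, for all large $n$, every $\mathbf w$, and every input distribution, its output has accuracy at least $\frac12+\gamma(n)$ with probability at least $\frac23$. It has *length* $B(n)$ if its output has at most $B(n)$ bits for all large $n$.

Pitt and Valiant [22] showed that fitting binary weights to a sample is NP-complete. Fang and Venkatesh [9] showed that the difficulty disappears for uniform inputs, where majority rule recovers the $n$ bits of $\mathbf w$ exactly. For other distributions the usual escape is to change the representation. One fits real weights by linear programming and rounds them to about $\sqrt n$ levels, at a cost of $\frac12 n\log_2n+\mathcal O(n)$ bits. The same number of levels appears in on-line rules for binary synapses [3, 17].

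Is the extra logarithm necessary? One might hope to remove it with floating point numbers, a learned codebook, a small multilayer network, or a program unrelated to perceptrons. Hardness results for prescribed weight sets and architectures [8, 22] leave all these possibilities open. We rule them out together.

- Unless NP = RP, no learner with constant advantage has length $(\frac14-\varepsilon)n\log_2n$ (Theorem 1).
- Under the learning with errors assumption, none has length $(\frac12-\varepsilon)n\log_2n$ (Theorem 2).

Both statements extend to advantage $n^{-\eta}$ for some $\eta=\eta(\varepsilon)>0$. The first determines the order of the shortest efficiently obtainable hypothesis, and the second determines its leading constant. We know of no earlier superlinear bound for this class that holds for all representations.

The closest earlier result is Hirahara's proof [14] that learning short programs is NP-hard. His hard targets are parities constructed by secret sharing. We borrow his strategy of placing random secrets in the distribution and showing that any predictor must carry much information about them. Without a restriction on length there are known obstacles to basing representation-independent hardness on NP [1], and binary perceptrons are in any case learnable.

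Our reduction has three main steps. Random masks force any successful predictor to contain an approximate solution, modulo one, of certain linear equations. On an unsatisfiable instance no such solution lies near a coarse grid. A label cover instance then splits the solution into many independently sampled parts, so that nearly every weight carries order $\log n$ bits of information.

Several ingredients come from elsewhere. Tables constrained through their power sums come from OpenAI's 2026 reduction to the closest vector problem, described and developed by Hair and Sahai [12]. We combine them with the codes of Parvaresh and Vardy [21, 11]. Hardness factors for lattices and codes have since been studied further [25], and we claim no priority for the coding gap in Lemma 1. Lemma 2 is a linear version of classical proof checking [2, 5, 10]. Noise suppresses large frequencies as in Håstad's tests [13], and the masks are related to the reductions of streaming algorithms to linear sketches [15, 19].

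Section 2 lists the known facts used, and Section 3 gives the upper bound. Section 4 constructs the linear equations. The lower bound from NP is proved in Section 5 and the sharp constant in Section 6.

## 2. PRELIMINARIES

Logarithms are to base 2, except for $\ln$. We write $\|x\|$ for the distance from a real $x$ to the nearest integer, and $\chi(x)=\exp(2\pi ix)$. For $y\in\mathbb F_p$, $|y|_p$ is the least absolute value of an integer representing $y$. A *form* is a homogeneous linear form, identified with its coefficient vector. The *size* of a linear system is its number of variables plus its number of nonzero coefficients. Instances are assumed sufficiently large.

We use the Chernoff and Hoeffding bounds freely, and recall that NP ⊆ BPP implies NP = RP [18]. The other facts required are the following.

*Fact 1* (One-in-three satisfiability [24]). Given $d$ Boolean variables and at most $d$ triples of distinct variables, called clauses, it is NP-hard to decide whether some assignment makes exactly one variable true in each clause.

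A *label cover* instance is a bipartite graph with a finite label set and a possibly partial map $\pi_e$ on labels for each edge $e$. A labelling satisfies $e=(s,t)$ if $\pi_e$ sends the label of the left vertex $s$ to that of the right vertex $t$. The *value* is the largest fraction of edges that one labelling satisfies.

*Fact 2* (Dinur and Steurer [7], building on [20]). For every language in NP and every constant $C$, a polynomial time reduction sends members to label cover instances of value 1, and nonmembers of length $d$ to instances of value at most $(\log d)^{-C}$.

*Fact 3* (Matchings and routing; see [4]). A bipartite graph of maximum degree three is a union of three matchings. Every permutation of a finite product $I^c$ is a composition of $2c-1$ permutations, each of which alters only one fixed coordinate.

*Fact 4* (Efron–Stein inequality). The variance of a function on the uniform space $I^c$ is at most the sum, over the $c$ directions, of its average variance on lines in that direction.

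*Fact 5* (Fejér's kernel). For a real random variable $X$, a real $\beta$, and an integer $F\ge1$,
$$\mathbb P\Big\{\|X-\beta\|\le\frac1{2F}\Big\}\le\frac3F\sum_{|f|<F}|\mathbb E\chi(fX)|.$$

*Fact 6* (Two elementary bounds). For real $x$ and $0\le\rho\le\frac12$,
$$|\cos\pi x|\le1-4\|x\|^2,\qquad |1-\rho+\rho\chi(x)|\le\exp(-4\rho\|x\|^2).$$

## 3. ROUNDING

The upper bound is standard. We include it to fix the constant.

PROPOSITION 1. *For every fixed $\delta>0$ there is a learner with error at most $\delta$ and length $\frac12n\log n+\mathcal O(n)$.*

*Proof.* By linear programming, find $\mathbf v\in[-1,1]^n$ with $y(\langle\mathbf v,\mathbf u\rangle+\frac12)\ge\frac12$ for every example $(\mathbf u,y)$. The target is a feasible point. With polynomially many examples, the Vapnik–Červonenkis bound [6] shows that, with high probability, this inequality fails on a set of measure at most $\delta/2$.

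Round the $v_i$ independently and without bias to adjacent multiples of $1/W$, where $W=\lceil\sqrt{2n\ln(40/\delta)}\rceil$. For each $\mathbf u$, the inner product moves by $\frac12$ or more with probability at most $2\exp(-W^2/2n)\le\delta/20$. With probability at least $0.9$, rounding therefore adds error at most $\delta/2$. The rounded weights occupy $n\lceil\log(2W+1)\rceil$ bits. ∎

EXAMPLE. *A change of representation can help.* Suppose that every example satisfies $\langle\mathbf w,\mathbf u\rangle=\pm1$. The margins are then tiny and coarse rounding is unsafe. But the label equals $\langle\mathbf w,\mathbf u\rangle$ modulo 3, so Gaussian elimination over $\mathbb F_3$ gives an accurate hypothesis of $\mathcal O(n)$ bits. A lower bound for all representations must exclude every device of this kind.

## 4. THREE LEMMAS

A *gap system* with integer parameters $(S,\Gamma,K)$ consists of at most $2\log\Gamma$ distinct primes with product greater than $\Gamma$, together with a homogeneous linear system over $\mathbb F_p$ for each of these primes $p$. Each system has size at most $S$ and distinguished variables $\sigma,y_1,\dots,y_M$.

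- The gap system is *complete* if each system has a solution with $\sigma=1$ in which $|y_i|_p\le K$ for all but a fraction $\Gamma^{-2}$ of the $i$.
- It is *sound* if, in each system, every solution with $\sigma\ne0$ has $|y_i|_p>4K\Gamma$ for at least a tenth of the $i$.

LEMMA 1. *There is an absolute integer constant $C_0$ with the following property. Fix a large even $t$. Given an instance of Fact 1 and an integer $J$ with $d^{2t}\le J\le d^{\mathcal O(1)}$, a randomised polynomial time algorithm builds a gap system with*
$$S=J^{t+C_0},\qquad\Gamma=J^{t/2-C_0},\qquad K=0.$$
*With probability $1-o(1)$, it is complete if the instance is satisfiable and sound otherwise.*

*Proof.* Take the first $\lfloor\log\Gamma\rfloor+1$ primes, and let $p$ be one of them. Let $q$ be the least power of $p$ with $q\ge(p+1)tdJ$. Since $p$ is polylogarithmic in $d$, we have $q\le d^2J\le J^{1+1/t}$.

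Let $\mathbb K=\mathbb F_q(\zeta)$ have degree $d$ over $\mathbb F_q$. Lagrange interpolation gives $\lambda_\alpha\in\mathbb K$ with $P(\zeta)=\sum_{\alpha\in\mathbb F_q}\lambda_\alpha P(\alpha)$ whenever $\deg P<q$. For $\mathbf a=(a_0,\dots,a_{t-1})$, put $[\mathbf a]=\sum_ra_rJ^r$.

For each pair $0\le i,k\le d$ introduce a *table* of variables $x^{ik}(\alpha,\mathbf v)\in\mathbb F_p$, indexed by $\alpha\in\mathbb F_q$ and $\mathbf v\in\mathbb F_q^t$. Introduce also variables $s_j^{ik}\in\mathbb K$ for $0\le j\le2(p+1)J^t$. Impose
$$s^{ik}_{[\mathbf a]}=\sum_{\alpha,\mathbf v}\lambda_\alpha x^{ik}(\alpha,\mathbf v)\,\mathbf v^{\mathbf a}\qquad(0\le a_r<(p+1)J),\tag1$$
$$s^{ik}_{pj}=(s^{ik}_j)^p,\qquad s^{i0}_{j+1}=\sum_{k=1}^d\zeta^{k-1}s_j^{ik}\qquad(0\le j<J^t).\tag2$$
Impose also $\sigma=s_0^{00}$ and $s_j^{ik}=s_j^{ki}$, and, for each clause $C$,
$$\sum_{i\in C}s_j^{i0}=s_j^{00},\qquad s_j^{ik}=0\quad(i,k\in C,\ i\ne k).\tag3$$
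All these conditions are linear over $\mathbb F_p$. Compute the sums in (1) by summing out one coordinate of $\mathbf v$ at a time, with a new variable for each partial sum. In coordinates over $\mathbb F_p$, the system then has size $S_0\le q^{t+\mathcal O(1)}\le J^{t+\mathcal O(1)}$, with absolute implied constants.

Suppose $z\in\{0,1\}^d$ is a satisfying assignment. Put $z_0=1$ and $\vartheta=\sum_{k\ge1}z_k\zeta^{k-1}$. Choose $Q_r\in\mathbb F_q[X]$ of degree less than $d$ with $Q_r(\zeta)=\vartheta^{J^r}$. Set $s_j^{ik}=z_iz_k\vartheta^j$, and let $x^{ik}(\alpha,\cdot)$ equal $z_iz_k$ at $(Q_r(\alpha))_r$ and zero elsewhere. Equation (1) holds because $\prod_r Q_r^{a_r}$ has degree less than $q$, and the other conditions are immediate. Here $\sigma=1$, and at most a fraction $q^{-t}$ of the table entries are nonzero.

Conversely, suppose a solution has $\sigma\ne0$ and fewer than $J^t$ nonzero table entries. By counting dimensions, some nonzero polynomial $\sum_{\mathbf a} A_{\mathbf a}\mathbf v^{\mathbf a}$, with all $a_r<J$, vanishes at every $\mathbf v$ that indexes a nonzero entry. Every $j<pJ^t$ equals $[\mathbf b]$ for some $\mathbf b$ with all $b_r<pJ$. Hence (1) gives
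$$\sum_{\mathbf a}A_{\mathbf a}\,s^{ik}_{[\mathbf a]+j}=0\qquad(0\le j<pJ^t).$$
The polynomial $f(X)=\sum A_{\mathbf a}X^{[\mathbf a]}$ is nonzero and has degree less than $J^t$. It is nonconstant because $\sigma\ne0$. By the recurrence, there are linear functionals $L^{ik}$ on $\overline{\mathbb K}[X]/(f)$ with $L^{ik}(X^j)=s_j^{ik}$ for $j<pJ^t$. By (2), for every $g$ in this algebra,
$$L^{ik}(g^p)=L^{ik}(g)^p,\qquad L^{i0}(Xg)=\sum_{k\ge1}\zeta^{k-1}L^{ik}(g).$$
In particular, each $L^{ik}$ vanishes on nilpotents and sends idempotents into $\mathbb F_p$.

The primitive idempotents sum to 1, so one of them, $\iota$, has $L^{00}(\iota)\ne0$. For the corresponding root $\varrho$ of $f$, the element $(X-\varrho)\iota$ is nilpotent. Thus the numbers $b_{ik}=L^{ik}(\iota)/L^{00}(\iota)\in\mathbb F_p$ satisfy
$$\varrho\,b_{i0}=\sum_{k\ge1}\zeta^{k-1}b_{ik}.$$
The case $i=0$ gives $\varrho=\sum_k\zeta^{k-1}b_{k0}$. Comparing coefficients of the powers of $\zeta$ now gives $b_{ik}=b_{i0}b_{k0}$. By (3), exactly one $b_{i0}$ in each clause is nonzero, so the instance is satisfiable.

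Finally, let $M=20pS_0$. Define each $y_i$ as a combination, with uniform coefficients in $\mathbb F_p$, of $\lceil S_0/J^t\rceil$ independently and uniformly chosen table entries. For fixed tables with at least $J^t$ nonzero entries, $\mathbb P\{y_i\ne0\}>0.3$. Fewer than $M/10$ of the $y_i$ are then nonzero with probability at most $\exp(-0.08M)$. A union bound over at most $p^{S_0}$ choices of tables proves soundness.

For the solution built from a satisfying assignment, $\mathbb P\{y_i\ne0\}\le J^{-t+\mathcal O(1)}$. Markov's inequality proves completeness, for all the primes together, if $C_0$ is large enough. ∎

The next lemma makes a linear system tolerant of a few violated equations.

LEMMA 2. *Fix $\eta>0$. A homogeneous system of size $S$ over $\mathbb F_p$ can be transformed, in time polynomial in $S$ and $p$, into a homogeneous system on a superset of its variables, with a probability distribution on the new equations. There are at most $S^{1+\eta}$ new variables and equations. With $\Lambda_0=(\log S)^{C(\eta)}$:*

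1. *each new equation has at most $\Lambda_0$ terms;*
2. *every old solution extends to a new solution;*
3. *an assignment violating equations of total probability $\beta$ differs from some old solution in at most $\Lambda_0\beta S$ of the old variables.*

*Proof.* After adding partial sums and copies, we may assume that each equation has at most three variables and each variable lies in at most three equations. The size remains $\mathcal O(S)$.

Let $h=\lceil(\log S)^C\rceil$, and let $c$ be least such that $h^c$ is at least this size. Put $D=2h$ and $H=4cD$. For $C$ large, $H^c\le S^{1+\eta/2}$. Work in the smallest extension of $\mathbb F_p$ with at least $H$ elements, and choose subsets $I_0\subset I$ of sizes $h$ and $H$. At the end we write everything in a basis containing 1. Projection onto that basis vector takes solutions of the old system over the extension to solutions over $\mathbb F_p$.

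Index the variables and the equations by $I_0^c$. By Fact 3 the system reads $\sum_{k=1}^3a_k(\mathbf t)x(\pi_k\mathbf t)=0$ for three permutations $\pi_k$. Factor these as in Fact 3, and introduce an array for each partial composition. We obtain $\mathcal O(c)$ arrays and $\mathcal O(c)$ identities on $I_0^c$. Each identity has at most $h+1$ terms $a(\mathbf t)x'(\mathbf t^*)$, where $x'$ is an array and $\mathbf t^*$ is either $\mathbf t$ or $\mathbf t$ with one coordinate replaced by a constant in $I_0$.

Extend the coefficients and arrays to polynomials of degree less than $h$ in each variable. A polynomial vanishing on $I_0^c$ can be divided successively by the $Z(t_i)$, where $Z(X)=\prod_{b\in I_0}(X-b)$. Each identity therefore becomes
$$\sum a(\mathbf t)x'(\mathbf t^*)=\sum_{i=1}^cZ(t_i)g_i(\mathbf t),\tag4$$
with every $g_i$ of individual degrees less than $D$.

The new variables are the values on $I^c$ of all the arrays, including the $g_i$. Call an axis-parallel line *good* for an array if the array has degree less than $D$ on it. This amounts to $H-D$ linear equations. We use the following tests:

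- each identity (4), at a random point of $I^c$;
- for each array and each $i$, goodness of a random line of $I^c$ in direction $i$;
- for each array and each $i$, goodness of a random line of $I^i\times I_0^{c-i}$ in direction $i$.

Choose one of these $\mathcal O(c^3)$ tests uniformly, then its point or line, and then one of its equations. Assertions 1 and 2 are clear. If the violated probability is $\beta$, each test fails with probability at most $\beta'=\beta(\log S)^{\mathcal O(1)}$.

Consider a function on $I^k$, where $k\le c$. Let $\delta$ be its relative distance from the polynomials of individual degrees less than $D$. Let $b$ be the sum, over directions, of the fraction of lines that are not good. We claim that
$$\delta\le\tfrac15\ \Rightarrow\ \delta\le b,\qquad\quad\delta\ge\tfrac1{10D}\ \Rightarrow\ b\ge\frac{(1-D/H)^k}{10D}.\tag5$$
On a good line, the set of disagreements with a nearest polynomial has density zero or greater than $1-D/H$. Fact 4, applied to its indicator, gives $\delta(1-\delta)\le b/4+k\delta D/H\le(b+\delta)/4$. This proves the first implication.

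The second follows by induction on $k$, the case $k=1$ being trivial. Slice along the last coordinate. If fewer than $D$ slices have distance below $1/(10D)$, average the inductive bound over the other slices. Otherwise interpolate the nearest polynomials of $D$ such slices. The result agrees with the function on every good line in the last direction that avoids the errors in those slices. Thus $\delta\le b+\frac1{10}$, and either $b\ge\frac1{10}$ or the first implication applies.

In proving assertion 3 we may assume $\beta\le1/\Lambda_0$, since otherwise the zero solution serves. Take $\Lambda_0$ to be a sufficiently large power of $\log S$. By (5), each array is within $c\beta'$ of a polynomial. These polynomials satisfy (4) outside a fraction $\beta'+(h+1+c)Hc\beta'<\frac12$ of $I^c$. A nonzero polynomial of individual degrees less than $3h$ vanishes on at most a fraction $3ch/H=\frac38$. So they satisfy (4) identically, and their restrictions to $I_0^c$ give an old solution.

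Let $\delta_i$ be the rate of disagreement between $x$ and its polynomial on $I^i\times I_0^{c-i}$. The third test gives $\delta_{i-1}\le\beta'+\delta_i/(1-D/H)$. Since $\delta_c\le c\beta'$, we obtain $\delta_0\le3c\beta'$. Assertion 3 follows because $h^c=\mathcal O(hS)$. ∎

LEMMA 3. *Fix $\eta>0$. Consider a gap system in which $K$ and all the primes are at most $P$, and let $\Lambda=(\log(S\Gamma P))^{C'(\eta)}$ for a suitable constant $C'(\eta)$. In time polynomial in $S$ and $P$ one can construct $V_0\le\Lambda S^{1+\eta}$ variables $x_0,x_1,\dots$ and a distribution on nonzero integer forms $E$, with $|E|_1\le\Lambda$, such that:*

1. *if the gap system is complete, some $x\in\{0,1\}^{V_0}$ with $x_0=1$ has $\mathbb P\{E(x)\ne0\}\le\Gamma^{-2}$;*
2. *if it is sound, every integer vector $X$ with $X_0\ne0$ and $|X|_\infty\le\Gamma$ has $\mathbb P\{E(X)\ne0\}\ge1/\Lambda$.*

*Proof.* For each prime $p$, add $S$ copies of $\sigma$ and $\lceil S/M\rceil$ copies of each $y_i$, and apply Lemma 2. Write each variable over $\mathbb F_p$ as a binary expansion in new variables. Use three equally likely tests modulo $p$:

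- a random equation from Lemma 2;
- equality of a random copy of $\sigma$ with $x_0$;
- equality of a random copy of a random $y_i$ with $\sum_{b<B}2^b(x'_b-x''_b)$.

In the last test the variables $x'_b,x''_b$ are new for each copy, and $B\ge0$ is least with $2^B>K$. This form has $\ell_1$ norm at most $4K$, and on bits it takes every value in $[-K,K]$.

Turn each congruence into an integer equation by subtracting $p$ times a difference of two new binary expansions. It now reads $\sum_{b<B'}2^bF_b=0$, where the forms $F_b$ have coefficients in $\{0,\pm1\}$ and at most $L$ terms. Both $L$ and $B'\ge2$ are polylogarithmic. Replace it by
$$F_b+\kappa_b-2\kappa_{b+1}=0\qquad(0\le b<B').\tag6$$
Here $\kappa_0=\kappa_{B'}=0$, and every other carry $\kappa_b$ is a difference of two sums of $L$ new variables. Over the integers, (6) implies the original equation. Conversely, a solution in bits extends to (6), because its carries $2^{-b}\sum_{b'<b}2^{b'}F_{b'}$ are integers of magnitude at most $L$.

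To draw $E$, choose a prime uniformly, then a test, and then one of its equations (6) uniformly. Assertion 1 follows.

For assertion 2, some prime $p$ of the system does not divide $X_0$. Suppose $\mathbb P\{E(X)\ne0\}<1/\Lambda$. For large $C'(\eta)$, each test modulo $p$ fails with probability below $\frac1{100}$, and Lemma 2 supplies an exact solution differing from $X$ in at most $S/100$ of the copies. That solution has $\sigma\equiv X_0\not\equiv0$, and $|y_i|_p\le4K\Gamma$ for more than nine tenths of the $i$. This contradicts soundness. ∎

## 5. THE LENGTH OF A HYPOTHESIS

THEOREM 1. *For every $\varepsilon>0$ there is an $\eta>0$ such that, unless* NP = RP*, no learner for binary perceptrons has advantage $n^{-\eta}$ and length $(\frac14-\varepsilon)n\log n$.*

The proof occupies this section. We describe a random distribution of examples and analyse it in four lemmas, which will also serve in Section 6.

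Suppose we are given the output of Lemma 3 and a label cover instance. Let $N$ be an integer at least four times the number of labels times the total number of vertices and edges. Put
$$m=\Gamma^2,\qquad n=N^9mV_0,\qquad R=N^3,$$
and assume, as $N\to\infty$, that
$$\Gamma\ge N^{20},\qquad n\le N^{\mathcal O(1)},\qquad8\le\Lambda\le(\log N)^{\mathcal O(1)}.\tag7$$
In the *positive case* the gap system is complete and the label cover has value 1. In the *negative case* the gap system is sound and the value is at most $\Lambda^{-5}\log^{-2}n$.

*Variables.* Take a variable $z_0$, and a variable $z_{s,a}$ for every vertex $s$ and label $a$. For each left vertex $s$ and label $a$, take a *copy* of the variables of Lemma 3, with $z_{s,a}$ in the role of $x_0$. There are $V\le NV_0$ variables in all. A *sampled coordinate* of a copy is obtained by drawing $E$ and choosing one of its variables uniformly.

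*Noise.* A *source* is a distribution on forms. The *fine* sources are

- $\sum_bz_{t,b}-z_0$, for each right vertex $t$;
- $\sum_{a:\pi_e(a)=b}z_{s,a}-z_{t,b}$, for each edge $e=(s,t)$ and label $b$;
- the random form $E$ on each copy.

The *coarse* sources are $z_0$, each $z_{s,a}$, and the sampled coordinate of each copy. There are at most $N$ sources of each kind, and all their forms have $\ell_1$ norm at most $N$.

Draw $m$ forms from each fine source and $N^6$ from each coarse source. Multiply each by an independent coefficient equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Their sum is the *noise* $\nu\in\mathbb Z^V$.

*Secrets.* The following are drawn once, independently.

Let $k$ be the power of two in $(n/2N,\,n/N]$, and put $A=N^3\Gamma$. Let $\omega(\mathbf c)$ be proportional to $\prod_i\max(A-|c_i|,0)$ on $\mathbb Z^V$, with $\sum\omega^2=1$. Draw *masks* $W_1,\dots,W_k$ from the distribution $\omega^2$.

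Let $n'=n-\mathcal O(n/\log n)$ be the number of coordinates left for the first block of the encoding below. Assign the indices $l\le n'$ cyclically to the edges. If the edge of $l$ has left vertex $s$, draw
$$Y_l=\sum_ag_{l,a}\cdot\big(\text{a sampled coordinate of copy }(s,a)\big),$$
where the $g_{l,a}$ are uniform in $\{0,1\}$. Draw also a uniform sign $\sigma_l$.

*Examples.* For each example draw a uniform label $y\in\mathbb B$, a uniform $j\le k$, fresh noise $\nu$, and independent bits $r_1,\dots,r_{n'}$ of mean $\rho=m/n$. Form
$$\mathbf c=W_j+\sum_lr_l\sigma_lY_l+\nu+yN^8z_0\in\mathbb Z^V.\tag8$$
The input $\mathbf u$ encodes $(j,\mathbf r,\mathbf c)$.

LEMMA 4. *There is a polynomial time encoding of $(j,\mathbf r,\mathbf c)$ as $\mathbf u\in\mathbb B^n$, depending on the secrets only through the signs $\sigma_l$, with the following property. In the positive case, with probability $1-o(1)$ over the secrets, some binary perceptron has error at most $2^{-N}$.*

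*Proof.* We first show how to multiply $a,b\in\{0,\pm1\}$. Write $a=(a'+a'')/2$ and $b=(b'+b'')/2$ with signs $a',a'',b',b''$. The weights $(a',a',a'',a'')$ and the inputs $(b',b'',b',b'')$ have inner product $4ab$. Call these four coordinates a *cell* with weight $a$ and input $b$.

In the positive case, put $z_0=1$ and let the $z_{s,a}$ indicate a perfect labelling. Give each selected copy the assignment of Lemma 3, and set the other copies to zero. Then $Y_l(z)\in\{0,1\}$.

The coarse sources contribute at most $N^7$ to $|\nu(z)|$. The expected number of fine draws that do not vanish at $z$ is at most $N$. By the Chernoff bound, except with probability $2^{-N}$, at most $N^5$ of them fail to vanish and $\sum r_l\le2m$. In that event $|\nu(z)|<N^8$ and $|\mathbf c|_\infty\le N^3m$. If $\sum r_l>2m$ or $|\mathbf c|_\infty>N^3m$, let $\mathbf u$ be a fixed point. Otherwise use five blocks.

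1. Use $n'$ coordinates with inputs $\sigma_l(1-2r_l)$ and weights $w_l=2Y_l(z)-1$. They contribute $\sum\sigma_lw_l+2\sum r_l\sigma_l-4\sum r_l\sigma_lY_l(z)$.
2. Use $4m$ coordinates with weight 1, whose inputs sum to $-2\sum r_l\sigma_l$.
3. Use $\lceil n^{2/3}\rceil$ cells with input 1. With probability $1-o(1)$, their weights can be chosen to cancel $\sum\sigma_lw_l$ to within 2.
4. For each variable $z_i$, use $N^3m$ cells with weight $z_i$ and inputs summing to $c_i$. They contribute $4\mathbf c(z)$.
5. Use $(2\log k+1)k$ cells, with inputs depending only on $j$, that contribute $-4W_j(z)$.

To construct the last block, put $\lambda=\log k$. Let $D_i$ act on $\mathbb R^k$ as $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on the $i$th bit of the index. The matrices $U_i=D_1\cdots D_i$, with $U_0$ the identity, have entries in $\{0,\pm1\}$, and $U_\lambda$ is a Hadamard matrix.

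Start from $\mathbf a^0=(W_j(z))_j$. Let $\mathbf b^i\in\{0,1\}^k$ be the parity vector of $\mathbf a^i$, and define the integer vector $\mathbf a^{i+1}=D_{i+1}^{-1}(\mathbf a^i-\mathbf b^i)$. Then
$$\mathbf a^0=U_\lambda\mathbf a^\lambda+\sum_{i<\lambda}U_i\mathbf b^i,\qquad|\mathbf a^\lambda|_\infty\le|U_\lambda^{-1}\mathbf a^0|_\infty+\lambda.$$
Each entry of $U_\lambda^{-1}\mathbf a^0$ is a sum of $kV$ independent centred terms bounded by $A/k$. Since $k/(VA^2)\ge N$, all entries are at most 1 in magnitude with probability $1-o(1)$. Store each entry of $\mathbf a^\lambda$ in $\lambda+1$ cells and each entry of $\mathbf b^i$ in one. As inputs, use the $j$th rows of the matrices $-U_i$.

Blocks 2–5 occupy $\mathcal O(n/\log n)$ coordinates. The total $\langle\mathbf w,\mathbf u\rangle$ is within 2 of $4(\nu(z)+yN^8)$, so its sign is $y$. ∎

We turn to the negative case. Call $\xi\in(\mathbb R/\mathbb Z)^V$ *admissible* if
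$$\|\xi_0\|\ge N^{-10}\quad\text{and}\quad|\mathbb E\chi(\nu(\xi))|\ge\exp(-R).$$
One draw from a source $F$ contributes the factor $\mathbb E\cos^2\pi F(\xi)$ to this expectation. By Fact 6, an admissible $\xi$ therefore satisfies
$$\mathbb E\|F(\xi)\|^2\le\begin{cases}R/m&\text{for each fine source,}\\N^{-3}&\text{for each coarse source.}\end{cases}\tag9$$

LEMMA 5. *In the negative case, let $\xi$ be admissible. For all but $\mathcal O(n/\log n)$ indices $l$, and every real $\beta$,*
$$\mathbb P\{\|Y_l(\xi)-\beta\|\le N^2/\Gamma\}\le N^{16}/\Gamma.$$

*Proof.* Represent $\xi$ by $v\in[-\frac12,\frac12]^V$. By (9), $v_0$ and all $v_{s,a}$ are at most $N^{-3/2}$ in magnitude. The label cover forms thus have real values less than $\frac12$ in magnitude, and (9) bounds these values by $\sqrt{R/m}\le N^{-18}$.

Each right vertex $t$ consequently has a label $b(t)$ with $|v_{t,b(t)}|\ge N^{-11}/2$. Call a label $a$ *heavy* at a left vertex $s$ if $|v_{s,a}|\ge N^{-13}$. On every edge $(s,t)$, some heavy label maps to $b(t)$.

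Label each right vertex by $b(t)$ and each left vertex by a random heavy label. An edge whose left vertex has at most $\Lambda^5\log n$ heavy labels is satisfied with probability at least $1/(\Lambda^5\log n)$. Such edges therefore make up a fraction at most $1/\log n$. Discard the indices assigned to them.

Now fix the copy belonging to a heavy label, and an integer $f$ with $N^{13}\le f\le\Gamma/(2N^2)$. We claim that its sampled coordinate $i$ satisfies
$$\mathbb E\|fv_i\|^2\ge\Lambda^{-5}.\tag{10}$$
Suppose not, and round $fv$ on this copy to a nearest integer vector $X$. Then $X_0\ne0$ and $|X|_\infty\le\Gamma$.

The probability that $E$ contains a variable with $|v_i|\ge1/(2\Lambda)$ or $\|fv_i\|\ge1/(2\Lambda)$ is at most $4\Lambda^3(N^{-3}+\Lambda^{-5})$. By (9), the probability that $f\|E(\xi)\|\ge\frac12$ is at most $1/N$. Outside these events $|E(v)|<\frac12$, so $|E(v)|=\|E(\xi)\|$ and
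$$|E(X)|\le f|E(v)|+|E(X-fv)|<1.$$
Thus $\mathbb P\{E(X)\ne0\}<1/\Lambda$, contrary to Lemma 3. This proves (10).

The summands of $Y_l$ are independent. By Fact 6 and (10), a heavy label contributes to $|\mathbb E\chi(fY_l(\xi))|$ a factor at most $\mathbb E|\cos\pi fv_i|\le1-4\Lambda^{-5}$. For a retained index the product is at most $1/n$. Fact 5, with $F=\lfloor\Gamma/(2N^2)\rfloor$, bounds the required probability by $9N^{13}/F\le N^{16}/\Gamma$. ∎

LEMMA 6. *In the negative case, fix the signs $\sigma_l$, an admissible $\xi$, and a complex function $g(\mathbf r)$. The probability over the $Y_l$ that*
$$\Big|\mathbb E_{\mathbf r}\,g(\mathbf r)\,\chi\Big(\sum_lr_l\sigma_lY_l(\xi)\Big)\Big|^2>\exp(-2R)\,\mathbb E_{\mathbf r}|g|^2\tag{11}$$
*is at most $2^{\mathcal O(n)}(N^{16}/\Gamma)^n$, uniformly in these choices.*

*Proof.* Normalise $\mathbb E|g|^2=1$. Put $\delta=\exp(-R)$ and $\chi_\alpha(\mathbf r)=\chi(\langle\mathbf r,\alpha\rangle)$. Call $\alpha$ *large* if $|\mathbb Eg\chi_\alpha|>\delta$.

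Suppose $M$ large points satisfy $|\mathbb E\chi_{\alpha-\alpha'}|\le\delta^2/2$ in pairs. Align their phases and apply the Cauchy–Schwarz inequality. This gives $M^2\delta^2\le M+M^2\delta^2/2$, so $M\le2/\delta^2$.

Take a maximal family of this kind. Every large $\alpha$ has $|\mathbb E\chi_{\alpha-\beta}|>\delta^2/2$ for some $\beta$ in the family. By Fact 6,
$$\sum_l\|\alpha_l-\beta_l\|^2\le R/\rho=N^3n/\Gamma^2.$$
Hence $\|\alpha_l-\beta_l\|\le N^2/\Gamma$ for all but $n/N$ indices.

Apply this to the independent coordinates $\alpha_l=\sigma_lY_l(\xi)$. There are at most $2/\delta^2$ choices of $\beta$ and $2^n$ choices of exceptional indices. By Lemma 5, each choice has probability at most $(N^{16}/\Gamma)^{n-\mathcal O(n/\log n)}$. Since $R\le n$ and $\Gamma\le n$, the bound follows. ∎

LEMMA 7. *In the negative case there is an event $\mathcal G$ of probability $1-o(1)$ over the secrets such that, for every fixed $h:\mathbb B^n\to[-1,1]$,*
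$$\mathbb P\{\mathcal G\text{ and }\mathbb E[y\,h(\mathbf u)]\ge1/N\}\le(N^{17}/\Gamma)^n.$$

*Proof.* Write $h_j(\mathbf r,\mathbf c)$ for $h$ composed with the encoding. Let $Z_\tau=\sum r_l\sigma_lY_l+\nu+\tau z_0$, and let $\kappa$ be the signed measure on $\mathbb Z$ with masses $\pm\frac12$ at $\pm N^8$. Then
$$\mathbb E[y\,h(\mathbf u)]=\frac1k\sum_j\sum_\tau\kappa(\tau)\,\mathbb E_{\mathbf r,\nu}\,h_j(\mathbf r,W_j+Z_\tau).\tag{12}$$

We first remove the low frequencies of $\kappa$. Fix a real even Schwartz function $\phi$ whose Fourier transform is 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\theta=N^{-10}$ and $\psi(\tau)=\theta\phi(\theta\tau)$. Then
$$|\kappa*\psi|_1\le N^8\sum_\tau|\psi(\tau+1)-\psi(\tau)|\le N^8\theta\int|\phi'|\le\frac1{4N}.$$
Replacing $\kappa$ by $\kappa'=\kappa-\kappa*\psi$ changes (12) by at most $1/(4N)$. By Poisson summation, $\hat\kappa'(x)=\sum\kappa'(\tau)\chi(\tau x)$ vanishes for $\|x\|\le\theta$. Also $|\kappa'|_1\le2$ and $\sum|\tau\kappa'(\tau)|=\mathcal O(N^{10})$.

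Next we use the width of the masks. Define
$$G_j(W)=\sum_\tau\kappa'(\tau)\,\mathbb E_{\mathbf r,\nu}\,h_j(\mathbf r,W+Z_\tau),$$
$$F_j(W)=\sum_\tau\kappa'(\tau)\,\mathbb E_{\mathbf r,\nu}\,\omega(W+Z_\tau)\,h_j(\mathbf r,W+Z_\tau).$$
We have $|G_j|\le2$. Where $\omega>0$, we also have $|G_j-F_j/\omega|\le\Delta$, with
$$\Delta(W)=\sum_\tau|\kappa'(\tau)|\,\mathbb E_{\mathbf r,\nu}\frac{|\omega(W+Z_\tau)-\omega(W)|}{\omega(W)}.$$
The function $\Delta$ does not depend on $h$.

A unit shift changes each normalised factor of $\omega$ by at most $\sqrt3/A$ in $\ell_2$. Squared distances are subadditive over products of nonnegative unit vectors, so $|\omega(\cdot+Z)-\omega|_2\le\sqrt3\,|Z|_2/A$. Averaged over the secrets as well, $\mathbb E|Z_0|_2^2=\mathcal O(N^3m)$, since the summands are centred and independent. By the Cauchy–Schwarz inequality,
$$\mathbb E\Delta(W_j)=\mathcal O\big((N^{3/2}\Gamma+N^{10})/A\big)=\mathcal O(N^{-3/2}).$$
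Let $\mathcal G$ be the event $k^{-1}\sum_j\Delta(W_j)\le1/(4N)$. Its probability is $1-o(1)$.

Call $j$ *exceptional* if $|F_j(W_j)|/\omega(W_j)>1/(4N)$. On $\mathcal G$, the quantity (12) is at most $3/(4N)$ plus twice the fraction of exceptional indices. It remains to bound the probability that at least $k/(8N)$ indices are exceptional. For this, fix the signs $\sigma_l$.

Put $g_{j,\xi}(\mathbf r)=\sum_{\mathbf c}\omega(\mathbf c)h_j(\mathbf r,\mathbf c)\chi(-\langle\mathbf c,\xi\rangle)$ and $a_j(\xi)=\mathbb E_{\mathbf r}|g_{j,\xi}|^2$. These do not depend on the $Y_l$ or the masks, and $\int a_j\le1$ by Parseval's identity. The Fourier transform of $F_j$ is
$$\hat\kappa'(\xi_0)\cdot\mathbb E\chi(\nu(\xi))\cdot\mathbb E_{\mathbf r}\,g_{j,\xi}(\mathbf r)\,\chi\Big(\sum_lr_l\sigma_lY_l(\xi)\Big).$$
Let $\Xi_j$ be the set of admissible $\xi$ at which (11) holds with $g=g_{j,\xi}$. A second use of Parseval's identity gives
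$$|F_j|_2^2\le4\exp(-2R)+4\int_{\Xi_j}a_j.$$
By Lemma 6 and Markov's inequality, $|F_j|_2^2\le8\exp(-2R)$ for every $j$, except with probability $2^{\mathcal O(n)}(N^{16}/\Gamma)^n$ over the $Y_l$.

Fix $Y_l$ for which these bounds hold. Since $W_j$ has distribution $\omega^2$, the index $j$ is exceptional with probability at most $16N^2|F_j|_2^2\le\exp(-R)$, independently for different $j$. The probability of at least $k/(8N)$ exceptional indices is at most
$$2^k\exp(-Rk/8N)\le\exp(-Nn/20)\le\Gamma^{-n}.$$
The sum of the two failure probabilities is at most $(N^{17}/\Gamma)^n$. ∎

*Proof of Theorem 1.* Suppose a learner has advantage at least $1/N$ and length $B$, where
$$B\le n\log(\Gamma/N^{17})-n.\tag{13}$$
Draw the secrets and run the learner on the examples (8), enforcing its bounds on time and length. Let $h(\mathbf u)$ be the expected prediction of its output. Estimate $\mathbb E[y\,h(\mathbf u)]$ from $N^3$ fresh examples, and accept if the estimate exceeds $3/(2N)$.

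In the positive case, Lemma 4 shows that the training sample agrees, with probability $1-o(1)$, with a sample labelled by a binary perceptron. We then accept with probability at least $\frac23-o(1)$. In the negative case, apply Lemma 7 to the fewer than $2^{B+1}$ possible outputs. We accept with probability $o(1)$.

It remains to choose the parameters. Fix a large even $t$, and use Lemma 3 with parameter $1/t$, so that its exponent is $C'=C'(1/t)$. Given an instance of Fact 1, apply Fact 2 with $C=5C'+3$. Choose $N\ge d$, polynomial in $d$, large enough for the resulting label cover. Then apply Lemma 1 with $J=N^{2t}$.

All parameters are polynomial in $d$. Thus $\Lambda^5\log^2n\le(\log d)^{C}$, and (7) holds. With probability $1-o(1)$, satisfiable instances give the positive case and unsatisfiable ones the negative case. Moreover,
$$n\le J^{2t+\mathcal O(1)},\qquad\Gamma/N^{17}\ge J^{t/2-\mathcal O(1)},$$
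with absolute implied constants. For $t$ large in terms of $\varepsilon$, condition (13) holds with $B=(\frac14-\varepsilon)n\log n$. Choose $\eta>0$ with $n^\eta\le N$. A learner as in the theorem would then place an NP-hard problem in BPP. ∎

## 6. THE SHARP CONSTANT

The construction forces about $\log\Gamma$ bits per weight and uses about $\Gamma^2V_0$ weights. Lemma 1 has $V_0\approx\Gamma^2$, which accounts for the constant $\frac14$. To reach $\frac12$ we need a gap system whose size is much smaller than its gap. Learning with errors provides one.

*Assumption* (LWE with polynomial modulus). For every sufficiently large constant $C$, let $p$ be the least prime at least $d^C$. No randomised polynomial time algorithm distinguishes $(\mathbf A,\mathbf A\mathbf s+\mathbf e)$ from a uniform pair $(\mathbf A,\mathbf b)$, with acceptance probabilities differing by at least $\frac14$, for all large $d$. Here $\mathbf A\in\mathbb F_p^{d^2\times d}$ and $\mathbf s\in\mathbb F_p^d$ are uniform, and the entries of $\mathbf e$ are independent rounded Gaussians of standard deviation $\sqrt d$.

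By Regev's theorem [23], this holds unless the length of a shortest lattice vector can be approximated within some polynomial factor in quantum polynomial time.

THEOREM 2. *Under the LWE assumption, for every $\varepsilon>0$ there is an $\eta>0$ such that no learner for binary perceptrons has advantage $n^{-\eta}$ and length $(\frac12-\varepsilon)n\log n$. Consequently, under this assumption, $\frac12n\log n$ is a threshold for the length of learners with any fixed error in $(0,\frac12)$.*

*Proof.* Given $(\mathbf A,\mathbf b)$, consider the single system $\mathbf y=\sigma\mathbf b-\mathbf A\mathbf s$ over $\mathbb F_p$. Its size is $S=\mathcal O(d^3)$. Put $K=d$ and $\Gamma=\lfloor p/(32d)\rfloor$.

If $\mathbf b=\mathbf A\mathbf s+\mathbf e$, then $|\mathbf e|_\infty\le d$ with probability $1-o(1)$, and the gap system is complete.

If $\mathbf b$ is uniform, then $\mathbf y$ is uniform for each fixed $\mathbf s$ and $\sigma\ne0$. Each coordinate has $|y_i|_p>p/8\ge4K\Gamma$ with probability at least $\frac23$. A union bound over at most $p^{d+1}$ choices shows that the gap system is sound with probability $1-o(1)$.

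Apply Lemma 3 with parameter 1. Apply Fact 2, with exponent $5C'(1)+3$, to the NP statement that some $\mathbf s$ has $|(\mathbf b-\mathbf A\mathbf s)_i|_p\le d$ for all $i$. With probability $1-o(1)$, the two distributions give the positive and the negative case, respectively.

For large $d$, both $V_0$ and a suitable $N\ge d$ are bounded by powers of $d$ whose exponents do not depend on $C$. Hence
$$n\le d^{2C+\mathcal O(1)},\qquad\Gamma/N^{17}\ge d^{C-\mathcal O(1)}.$$
For $C$ large, (7) holds, and so does (13) with $B=(\frac12-\varepsilon)n\log n$. Choose $\eta$ with $n^\eta\le N$. The test in the proof of Theorem 1 would then contradict the assumption. Proposition 1 supplies the other side of the threshold. ∎

Lemma 7 also gives a lower bound on sample size, with no restriction on length. Call a learner *private* if replacing one example in any sample changes the probability of every output by a factor at most $\exp(1)$. This is pure differential privacy. If exponential time is allowed, $\mathcal O(n)$ examples suffice to learn binary perceptrons privately to any fixed error [16].

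COROLLARY 1. *For every $\varepsilon>0$, unless* NP = RP*, no private polynomial time learner achieves constant advantage from $(\frac14-\varepsilon)n\ln n$ examples. Under the LWE assumption, $\frac14$ may be replaced by $\frac12$.*

*Proof.* With $M$ examples, the probability of any output is at most $\exp(M)$ times its probability on one fixed sample. Average Lemma 7 over the output distribution for that sample. In the negative case, the test of Section 5 accepts with probability at most $\exp(M)(N^{17}/\Gamma)^n+o(1)$. This tends to zero for the parameters chosen above. The positive case is unchanged. ∎

## 7. SUMMARY

A binary perceptron occupies $n$ bits, and for uniform inputs majority rule finds those bits efficiently. For arbitrary input distributions, unless NP = RP, an efficient learner needs order $n\log n$ bits to express any useful hypothesis. Under the LWE assumption it needs $(\frac12+o(1))n\log_2n$ bits, so no representation improves on rounded real weights to first order.

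The hard distributions are specially constructed, and the results give no lower bound for uniform inputs. We have not determined whether the constant $\frac12$ follows from NP ≠ RP alone. Under that assumption, the constant is shown here to lie between $\frac14$ and $\frac12$.

## REFERENCES

1. B. Applebaum, B. Barak, and D. Xiao, On basing lower-bounds for learning on worst-case assumptions, *in* "Proceedings, FOCS," 2008.
2. L. Babai, L. Fortnow, L. Levin, and M. Szegedy, Checking computations in polylogarithmic time, *in* "Proceedings, STOC," 1991.
3. C. Baldassi, Generalization learning in a perceptron with binary synapses, *J. Statist. Phys.* **136** (2009); arXiv:1211.3024.
4. V. E. Beneš, "Mathematical Theory of Connecting Networks and Telephone Traffic," Academic Press, New York, 1965.
5. E. Ben-Sasson and M. Sudan, Short PCPs with polylog query complexity, *SIAM J. Comput.* **38** (2008).
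6. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* **36** (1989).
7. I. Dinur and D. Steurer, Analytical approach to parallel repetition, *in* "Proceedings, STOC," 2014.
8. I. Doron-Arad, On the hardness of training deep neural networks discretely, *in* "Proceedings, AAAI," 2025; arXiv:2412.13057.
9. S. C. Fang and S. S. Venkatesh, Learning binary perceptrons perfectly efficiently, *J. Comput. System Sci.* **52** (1996), 374–389.
10. U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, Interactive proofs and the hardness of approximating cliques, *J. ACM* **43** (1996).
11. V. Guruswami, C. Umans, and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, *J. ACM* **56** (2009).
12. I. M. Hair and A. Sahai, Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$, arXiv:2608.14529, 2026.
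13. J. Håstad, Some optimal inapproximability results, *J. ACM* **48** (2001).
14. S. Hirahara, NP-hardness of learning programs and partial MCSP, *in* "Proceedings, FOCS," 2022.
15. K. Hosseini, S. Lovett, and G. Yaroslavtsev, Optimality of linear sketching under modular updates, *in* "Proceedings, CCC," 2019.
16. S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, What can we learn privately? *SIAM J. Comput.* **40** (2011).
17. W. Kinzel and R. Urbanczik, On-line learning in a discrete state space, *J. Phys. A* **31** (1998); arXiv:cond-mat/9705257.
18. K.-I Ko, Some observations on the probabilistic algorithms and NP-hard problems, *Inform. Process. Lett.* **14** (1982).
19. Y. Li, H. L. Nguyen, and D. P. Woodruff, Turnstile streaming algorithms might as well be linear sketches, *in* "Proceedings, STOC," 2014.
20. D. Moshkovitz and R. Raz, Two-query PCP with subconstant error, *J. ACM* **57** (2010).
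21. F. Parvaresh and A. Vardy, Correcting errors beyond the Guruswami–Sudan radius in polynomial time, *in* "Proceedings, FOCS," 2005.
22. L. Pitt and L. G. Valiant, Computational limitations on learning from examples, *J. ACM* **35** (1988), 965–984.
23. O. Regev, On lattices, learning with errors, random linear codes, and cryptography, *J. ACM* **56** (2009).
24. T. J. Schaefer, The complexity of satisfiability problems, *in* "Proceedings, STOC," 1978.
25. Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more, preprint, arXiv:2612.12869, 2026.
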